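\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}[1][Proof]{\par\noindent\textbf{#1.} }{\ \rule{0.5em}{0.5em}\par\medskip}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\med}{med}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\rk}{rk}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\eps}{\varepsilon}
\newcommand{\wh}{\widehat}
\newcommand{\wt}{\widetilde}

\begin{document}

\title{Estimators with Maximal Breakdown Point for Linear Mixed Models under Independent Contamination}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Independent Contamination Model (ICM), outliers replace single measurements instead of whole units. For linear mixed models, Agostinelli and Yohai proved that their composite $\tau$-estimators have an ICM breakdown point of at least about $0.25$. We show that those estimators do break down at $0.25$, and that $0.5$ can be reached with the same equivariance properties. More precisely, we find the largest finite sample ICM breakdown point of equivariant estimators, for the fixed effects and for the variance components, at every sample with a full rank design and no exact fit. A single estimator attains both values at all these samples, even when the covariates are contaminated. It is consistent for the fixed effects and the variance ratios under elliptical errors, its bias is at most linear in a small contamination fraction, and it can be made fully efficient under normal errors. Its resistance persists as the sample size grows. In that limit, implosion of the error variance has a threshold of its own. We determine this threshold from the ranks of the random effects design.
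\end{abstract}

\section{Introduction}

The aim of this paper is to determine how many contaminated measurements an estimator of a linear mixed model can withstand. Most robust methods for these models address the Classical Contamination Model (CCM), in which a minority of the units are outliers. Examples are the S-estimators of Copt and Victoria-Feser (2006) and Lopuha\"a, Gares and Ruiz-Gazen (2023), and the MM-estimators of Lopuha\"a (2025). In the Independent Contamination Model (ICM) of Alqallaf, Van Aelst, Yohai and Zamar (2009), the $p$ measurements of a unit are contaminated separately. A small fraction of bad measurements can then reach most of the units.

Agostinelli and Yohai (2016), henceforth AY, met this difficulty with composite $\tau$-estimators, which minimize a sum of robust scales over all pairs of coordinates. Their Theorems 1 and 2 bound the breakdown point from below by about $0.5$ under the CCM and about $0.25$ under the ICM. To our knowledge, the second bound has remained the best available for mixed models.

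Higher values are known in related problems; see Hubert, Raymaekers and Rousseeuw (2026) for a review. The cellwise MCD of Raymaekers and Rousseeuw (2024) can be tuned to a breakdown point near $0.5$ for location and scatter. It has no covariates, imposes a fixed lower bound on the eigenvalues, and is not Fisher consistent for the scatter matrix. Raymaekers and Rousseeuw (2026) reach about $0.5$ in regression with a single response, using a ridge penalty and a design in general position. They let each regressor entry be contaminated separately, whereas in AY and here a cell is a response together with its covariates. Centofanti, Hubert and Rousseeuw (2026) bound the breakdown point of a multivariate regression method under conditions on a preliminary principal component fit. These results do not cover variance components.

We propose \emph{majority constrained estimators} (MC-estimators) and prove that their ICM breakdown point is the largest that equivariance permits, sample by sample. For data in general position it tends to $0.5$, while that of the composite $\tau$-estimator tends to $0.25$. The result also covers designs, such as polynomial growth curves, for which the bounds of AY are void. There is no loss of asymptotic efficiency. We further find the largest contamination level at which all the parameters of a variance components model can be kept under control as $n\to\infty$.

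Several ingredients are borrowed. The upper bound adapts the splitting argument of M\"uller (1995), Mili and Coakley (1996) and Davies and Gather (2005). In ordinary regression, the first two of these papers attain the bound with a trimming constant that depends on the uncontaminated design, and Mizera and M\"uller (1999) attain it with M-estimators when the design cannot be contaminated. Our criterion extends least median of squares (Rousseeuw, 1984) by letting the retained cells determine the trimming. Davies and Gather (2005, Section 5.2) use such a device for a univariate scale. The sign statistic below is a form of regression depth (Rousseeuw and Hubert, 1999), and covariances are obtained from scales as in Gnanadesikan and Kettenring (1972). Gaining efficiency by confining an efficient estimator to a robust region is an idea of He and Wang (1996) and Maronna and Yohai (2015). The main new ingredients are the majorities of Definition \ref{def:maj}, with their intersection property (Lemma \ref{lem:key}), and the covariance constraint (\ref{G}).

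Section \ref{sec:model} fixes the notation and Section \ref{sec:est} defines the estimator. Sections \ref{sec:bp} and \ref{sec:abp} treat the finite sample and the asymptotic breakdown point, and Section \ref{sec:as} treats consistency and efficiency. Sections \ref{sec:comp}--\ref{sec:concl} contain remarks on computation, examples and conclusions. The proofs are in the Appendix.

\section{Model and Notation}\label{sec:model}

We observe $n\ge2$ units $(y_i,x_i)$, where $y_i\in\mathbb R^p$, $p\ge2$, and $x_i$ is a $p\times k$ matrix with rows $x_{ij}^\top$. The model is $y_i=x_i\beta+u_i$, where $u_i$ has center $0$ and positive definite scatter matrix
\[
\Sigma(\eta,\gamma)=\eta\,\Sigma(\gamma),\qquad \Sigma(\gamma)=I_p+\sum_{l=1}^J\gamma_lV_l .
\]
Here $\eta>0$, and $\gamma$ belongs to a given closed convex set $\Gamma$ containing $0$, for instance $\mathbb R^J$. We put $\upsilon=(\eta,\eta\gamma)$. The \emph{variance components model} is the case $V_l=Z_lZ_l^\top$ and $\Gamma=[0,\infty)^J$, where $Z_l$ is the design matrix of the $l$-th random effect. Then $\eta$ is the error variance. Throughout we assume identifiability:

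\begin{description}
\item[A1] The matrices $I_p,V_1,\dots,V_J$ are symmetric and linearly independent.
\end{description}

Cell $(i,j)$ of a sample $T$ holds the pair $(y_{ij},x_{ij})$. We call $i$ its row and $j$ its column. Residuals are written $r_i(\beta)=y_i-x_i\beta$, with entries $r_{ij}(\beta)$, and $e_j$ is the $j$-th coordinate vector. The size of a set $A$ of cells is measured by
\[
\nu(A)=\max_j\#\{i:(i,j)\in A\},
\]
which is monotone and subadditive. For a set $W$ of cells let
\begin{align*}
d_T(W)&=\min_{b\ne0}\ \nu\{(i,j)\in W:\ x_{ij}^\top b\ne0\},\\
d^*_T(W)&=\min_{b}\ \nu\{(i,j)\in W:\ y_{ij}\ne x_{ij}^\top b\}.
\end{align*}
When $W$ contains all the cells we write $d(T)$ and $d^*(T)$. These are the numbers of cells per column that must be deleted to make $\beta$ unidentifiable, and to leave an exact fit. We call $T$ \emph{regular} if both are positive, that is, if the stacked design has rank $k$ and no $\beta$ fits all the cells exactly.

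An estimator is \emph{equivariant} if, at samples with $d(T)\ge1$, the map $(y_i,x_i)\mapsto(cy_i+x_i\delta,\ x_iB)$, with $c\ne0$ and $B$ nonsingular, changes $(\wh\beta,\wh\eta,\wh\gamma)$ into $(B^{-1}(c\wh\beta+\delta),\ c^2\wh\eta,\ \wh\gamma)$. These are the equivariance properties of the composite $\tau$-estimator.

\section{Majority Constrained Estimator}\label{sec:est}

\begin{definition}\label{def:maj}
A set $W$ of cells is a majority of $T$ if
\[
\nu(W^c)<\min\{d_T(W),\,n/2\}.
\]
It is a $*$-majority if the same holds with $d_T^*(W)$ in place of $d_T(W)$.
\end{definition}

Thus a majority still identifies $\beta$ after a second deletion as large as the one that produced it. Both properties pass to supersets. Define
\[
q(\beta)=\min_{W\text{ majority}}\ \max_{(i,j)\in W}|r_{ij}(\beta)|,
\]
and define $q^*(\beta)$ in the same way with $*$-majorities. If $d(T)\ge1$, the set of all cells is a majority, and $q$ is continuous and tends to infinity with $\|\beta\|$. If $d^*(T)\ge1$ we put $\wh s=\min_\beta q^*(\beta)$, and otherwise $\wh s=0$. Finally, let
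\[
U(\beta)=\max_j\max_b\Big|\frac1n\sum_{i=1}^n\sign\big(r_{ij}(\beta)\,x_{ij}^\top b\big)\Big|,
\qquad Q(\beta)=q(\beta)\{1+U(\beta)\},
\]
so that $q\le Q\le2q$, and let $\lambda_n=n^{-1/2}\log n\in(0,1)$.

The construction starts from any equivariant \emph{pilot} estimator $(\wt\beta,\wt\eta,\wt\gamma)$ with $\wt\gamma\in\Gamma$. The pilot need not be robust. One may take the normal maximum likelihood estimator or the composite $\tau$-estimator. At samples where it does not exist or is not unique, use least squares for $\wt\beta$, with $\wt\eta=0$ and $\wt\gamma=0$. The MC-estimator results from three steps.

\begin{description}
\item[(A)] Let $\mathcal B$ be the closed convex hull of
\begin{equation}\label{level}
\{\beta:\ Q(\beta)\le(1+\lambda_n)\inf Q\}.
\end{equation}
Then $\wh\beta$ minimizes $\sum_i\|x_i(\beta-\wt\beta)\|^2$ over $\mathcal B$. If $d(T)=0$, put $\wh\beta=\wt\beta$.

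\item[(B)] Put $r_i=r_i(\wh\beta)$ and $\wh\sigma(a)=\med_i|a^\top r_i|$. Let $\bar\upsilon=(\bar\upsilon_0,\dots,\bar\upsilon_J)$ minimize
\[
\sum_{a\in\mathcal A}\Big\{\wh\sigma(a)^2-a^\top\Big(\upsilon_0I_p+\sum_l\upsilon_lV_l\Big)a\Big\}^2,
\qquad\mathcal A=\{e_j+e_{j'}:j\le j'\}.
\]
Set $\bar\gamma=(\bar\upsilon_1,\dots,\bar\upsilon_J)/\bar\upsilon_0$ if $\bar\upsilon_0>0$, and $\bar\gamma=0$ otherwise. For unit vectors $a$ define, with $0/0=0$,
\[
\omega(a)=\frac{\min_j\wh\sigma(e_j)}{\max_j\wh\sigma(e_j)}\ \max_j\sup_{0<t\le1}\frac tn\,\#\{i:|a^\top r_i|>t|r_{ij}|\}
\]
and $w(a)=\max\{1/n,\ \omega(a)^2/2\}$. Let $\mathcal G$ be the set of $\gamma\in\Gamma$ such that
\begin{equation}\label{G}
0\le\tr\Sigma(\gamma)\le np,\qquad a^\top\Sigma(\gamma)a\ge w(a)\frac{\tr\Sigma(\gamma)}p\quad\text{for all }\|a\|=1 .
\end{equation}
Take the Euclidean projection of $\wt\gamma$ on the closed ball with center $\bar\gamma$ and radius $\lambda_n$. Then $\wh\gamma$ is the projection of this point on $\mathcal G$.

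\item[(C)] With $\Phi$ the standard normal distribution function, let
\[
\bar\eta=\frac{\wh s^{\,2}}{\Phi^{-1}(3/4)^2\,\max_j\Sigma(\wh\gamma)_{jj}} .
\]
Then $\wh\eta$ is the point of $[\bar\eta/(1+\lambda_n),\ \bar\eta(1+\lambda_n)]$ closest to $\wt\eta$.
\end{description}

Each step has exactly one solution. The set (\ref{level}) is bounded. It is nonempty even if $\inf Q=0$, because $q$ attains its minimum. The vector $\bar\upsilon$ is unique by A1, since a quadratic form is determined by its values on $\mathcal A$. The set $\mathcal G$ is convex and contains $0$. By A1 it is compact and its elements give positive definite matrices.

The MC-estimator is equivariant. Indeed, the transformations of Section \ref{sec:model} preserve both kinds of majority and multiply the residuals at corresponding parameter values by $c$. We write $\wh\Sigma=\Sigma(\wh\eta,\wh\gamma)$ and $\wh\upsilon=(\wh\eta,\wh\eta\wh\gamma)$.

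\section{Breakdown point}\label{sec:bp}

We use the finite sample breakdown point of Donoho and Huber (1983), in the form given by AY. Let $\cT_m(T)$ be the set of samples $\check T$ that agree with $T$ outside some set $A$ of cells with $\nu(A)\le m$. Both responses and covariates are arbitrary on $A$.

\begin{definition}
The ICM breakdown point $\eps^{(\mathrm I)}(T,\wh\beta)$ is the least $m/n$ such that $\|\wh\beta\|$ is unbounded on $\cT_m(T)$. Likewise, $\eps^{(\mathrm I)}(T,\wh\upsilon)$ is the least $m/n$ such that $\|\wh\upsilon\|+1/\|\wh\upsilon\|$ is unbounded on $\cT_m(T)$.
\end{definition}

The theorems of this section are proved in Appendix \ref{app:bp}. The first is our main result.

\begin{theorem}\label{thm:main}
Let $T$ be any regular sample.

(i) Every equivariant estimator satisfies
\begin{equation}\label{opt}
\eps^{(\mathrm I)}(T,\wh\beta)\le\frac1n\Big\lceil\frac{d(T)}2\Big\rceil,\qquad
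\eps^{(\mathrm I)}(T,\wh\upsilon)\le\frac1n\Big\lceil\frac{d^*(T)}2\Big\rceil .
\end{equation}

(ii) For every pilot, the MC-estimator attains both bounds. Moreover, if $m<d^*(T)/2$, then on $\cT_m(T)$ the estimator $\wh\gamma$ is bounded, and $\wh\eta$ and all the eigenvalues of $\wh\Sigma$ are bounded away from zero and infinity.
\end{theorem}

For data in general position, $d(T)=n-\lfloor(k-1)/p\rfloor$ and $d^*(T)=n-\lfloor k/p\rfloor$; see Section \ref{sec:ex}. Both breakdown points are then close to $0.5$ for large $n$, whatever $p$ is. The CCM breakdown points are at least as large, since replacing $m$ rows produces a sample in $\cT_m(T)$.

To compare with AY, let the superscript $jj'$ select two coordinates, and put
\[
h=\max_{j<j',\,b\ne0}\#\{i:x_i^{jj'}b=0\},\qquad
h^*=\max_{j<j',\,v\ne0,\,b}\#\{i:v^\top r_i^{jj'}(b)=0\}.
\]
For every tuning, the lower bound in their Theorem 2 is at most $(n-h-h^*)/(4n)$. Looking at two columns gives $d(T)\ge(n-h)/2$, and looking at one gives $d^*(T)\ge n-h^*$. So the values in (\ref{opt}) are never below that bound, and the second is always at least twice that bound.

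A sharper analysis of the composite $\tau$-estimator cannot close the gap. To recall its definition, let $m_i^{jj'}$ be the squared Mahalanobis norm of $r_i^{jj'}(\beta)$ for the corresponding $2\times2$ submatrix of $\Sigma(\gamma)$, rescaled to determinant one. With the tuning recommended by AY, the estimator minimizes $\sum_{j<j'}\tau_{jj'}$ over $(\beta,\gamma)$, where
\[
s_{jj'}=\inf\Big\{s>0:\frac1n\sum_i\rho_1\Big(\frac{m_i^{jj'}}s\Big)\le\frac12\Big\},\qquad
\tau_{jj'}=\frac{s_{jj'}}n\sum_i\rho_2\Big(\frac{m_i^{jj'}}{s_{jj'}}\Big),
\]
and $\tau_{jj'}=0$ if $s_{jj'}=0$. The functions $\rho_1,\rho_2$ are continuous and nondecreasing, vanish at $0$, have supremum $1$, and increase strictly where they are below $1$. The composite S-estimator minimizes $\sum_{j<j'}s_{jj'}$. Nonexistence of a minimizer counts as breakdown.

\begin{theorem}\label{thm:tau}
If $h^*<n/4-1$, the composite $\tau$- and S-estimators satisfy $\eps^{(\mathrm I)}(T,\wh\beta)\le(\lfloor n/4\rfloor+1)/n$.
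\end{theorem}

\section{Asymptotic breakdown point}\label{sec:abp}

A finite sample breakdown point allows bounds that deteriorate with $n$. In particular, the eigenvalue bound in Theorem \ref{thm:main} uses the term $1/n$ in $w(a)$. We now give bounds that do not depend on $n$. Let $T_n$ consist of the first $n$ terms of a sequence of independent copies of $(y,x)$, and let $x_j^\top$ denote the $j$-th row of $x$. We assume the following.

\begin{description}
\item[A2] The error $u=y-x\beta_0$ is independent of $x$ and has density $|\Sigma_0|^{-1/2}f_0(u^\top\Sigma_0^{-1}u)$. Here $\Sigma_0=\Sigma(\eta_0,\gamma_0)$, $\gamma_0\in\Gamma$, and $f_0:[0,\infty)\to[0,\infty)$ is nonincreasing.
\item[A3] $P(xb\ne0)>0$ for every $b\ne0$.
\end{description}

For $S\subset\{1,\dots,p\}$, let $\rk(S)$ be the rank of the rows indexed by $S$ in the matrix $(V_1,\dots,V_J)$. In the variance components model it equals the rank of the same rows of $(Z_1,\dots,Z_J)$. Define
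\[
\Delta=\min_{\|b\|=1}\max_jP(x_j^\top b\ne0),\qquad
\kappa=\max_{S\ne\emptyset}\Big(1-\frac{\rk(S)}{\#S}\Big).
\]
The function minimized in $\Delta$ is lower semicontinuous by Fatou's lemma, so the minimum exists and is positive under A3. The results of this section and the next are proved in Appendix \ref{app:as}.

\begin{theorem}\label{thm:unif}
Assume A1--A3 and fix $0\le\eps<1/2$. There is a nonrandom $K<\infty$ such that, almost surely, for all large $n$ and all $\check T\in\cT_{\lfloor\eps n\rfloor}(T_n)$, the MC-estimator at $\check T$ has the following properties, whatever the pilot.

(i) $1/K\le\|\wh\upsilon\|\le K$.

(ii) If $\eps<\Delta/2$, then $\|\wh\beta\|\le K$, and every $2\times2$ principal submatrix of $\wh\Sigma$ has eigenvalues in $[1/K,K]$.

(iii) If $\eps<\min(\Delta/2,\kappa)$, then $\wh\eta\ge1/K$ and $\|\wh\gamma\|\le K$. In the variance components model, all the eigenvalues of $\wh\Sigma$ then lie in $[1/K,K]$.
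\end{theorem}

We will see that $d(T_n)/n\to\Delta$ and $d^*(T_n)/n\to1$ almost surely. Hence, by Theorem \ref{thm:main}, no equivariant estimator can improve on the thresholds $1/2$ and $\Delta/2$. The next result shows that $\kappa$ cannot be improved either, as a guarantee valid at all parameter values.

\begin{theorem}\label{thm:kappa}
Consider the variance components model with normal errors. Fix $\beta_0$ and the law of $x$, and let $\kappa<\eps\le1$. There is a parameter value $(\eta_0,\gamma_0)$ with the following property. For every estimator $\wh\eta$ that is consistent at all parameter values, and every $\delta>0$, there are random samples $\check T_n$ such that
\[
P\big(\check T_n\in\cT_{\lfloor\eps n\rfloor}(T_n),\ \wh\eta(\check T_n)<\delta\big)\to1 .
\]
\end{theorem}

In this model, therefore, $\min(\Delta/2,\kappa)$ is exactly the highest asymptotic breakdown point for $(\beta,\log\eta,\gamma)$ that a consistent equivariant estimator can guarantee. Note that $\kappa\ge1/2$ when $(Z_1,\dots,Z_J)$ has rank at most $p/2$ or has two equal rows. This covers random intercepts and designs with replication.

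\section{Consistency and Asymptotic Normality}\label{sec:as}

For rates of convergence we add one assumption.

\begin{description}
\item[A4] $E\|x\|<\infty$.
\end{description}

Let $\theta=(\beta,\gamma,\eta)$ if $u\sim N_p(0,\Sigma_0)$, and let $\theta=(\beta,\gamma)$ for the other laws in A2.

\begin{theorem}\label{thm:eff}
Assume A1--A3, and let $\wh\theta$ be the MC-estimator with any pilot $\wt\theta$.

(i) $\wh\theta(T_n)\to\theta_0$ almost surely.

(ii) Under A4 there are constants $\eps_0>0$ and $C$ such that, almost surely, for all large $n$ and all $m\le\eps_0n$,
\[
\sup_{\check T\in\cT_m(T_n)}\|\wh\theta(\check T)-\theta_0\|\le C\Big(\frac mn+\frac{\log n}{\sqrt n}\Big).
\]

(iii) Under A4, if $\wt\theta(T_n)-\theta_0=O_P(n^{-1/2})$, then $P(\wh\theta(T_n)=\wt\theta(T_n))\to1$.
\end{theorem}

By (iii), the MC-estimator inherits the limiting normal law of its pilot, along with the associated tests and confidence intervals. With the maximum likelihood pilot it is fully efficient at the normal model, under the usual conditions for efficiency of that estimator.

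\section{Computational aspects}\label{sec:comp}

On each face of the arrangement of hyperplanes $r_{ij}(\beta)=\pm r_{i'j'}(\beta)$, the signs of the residuals and the order of their absolute values are constant. Hence $U$ is constant there, and $q$, $q^*$ and $Q$ are affine. The extrema over $b$ in $d_T$, $d_T^*$ and $U$ are found by running through the faces of the arrangements $x_{ij}^\top b=0$ and $x_{ij}^\top b=y_{ij}$. Thus finding $\mathcal B$ and $\wh s$ requires examining $(np)^{O(k)}$ faces, and not all sets of cells. The projection on $\mathcal G$ is a convex problem in $J$ variables with a continuum of linear constraints. We do not claim a fast algorithm, and we report no simulations.

\section{Examples}\label{sec:ex}

The proof of Theorem \ref{thm:main}(i) also gives upper bounds under the CCM, if $\nu(A)$ is replaced by the number of rows that meet $A$. We use these bounds for comparison.

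\subsection{General position}

Suppose that $np>k$, that any $k$ of the vectors $x_{ij}$ are linearly independent, and that no $k+1$ cells can be fitted exactly. A vector $b\ne0$ is orthogonal to at most $k-1$ of the $x_{ij}$, and any $k-1$ of them can be prescribed. Spreading them evenly over the columns gives $d(T)=n-\lfloor(k-1)/p\rfloor$. In the same way $d^*(T)=n-\lfloor k/p\rfloor$. Counting rows gives the same two numbers, so here the MC-estimator is optimal under both contamination models.

The Monte Carlo study of AY has $n=100$, $p=12$ and six fixed effects. There the MC-estimator has ICM breakdown point $0.50$, while that of the composite $\tau$-estimator of $\beta$ is at most $0.26$.

\subsection{Growth curves}

In the autism model of AY, each of three groups has its own quadratic in age, observed at five ages. A nonzero quadratic can vanish at two given ages. Hence $h=n$, and neither of the bounds of AY gives any information. It cannot vanish at all five ages, so $d(T)$ is the size $n_0$ of the smallest group. The MC-estimator of $\beta$ has breakdown point $\lceil n_0/2\rceil/n$, again optimal under both contamination models. Here $\kappa=2/5>\Delta/2$, so the error variance imposes no further restriction in Theorem \ref{thm:unif}.

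\subsection{A design where the two bounds conflict}

Let $p=2$, $k=1$ and $n=3g$ with $g\ge5$. Let $x_i$ equal each of $(1,0)^\top$, $(0,1)^\top$ and $(1,1)^\top$ for $g$ units. The upper bounds for $\wh\beta$ are $g/n$ under the ICM and $\lceil3g/2\rceil/n$ under the CCM. Let $A$ consist of $g-1$ cells with nonzero covariate from each of the first two types. Then $\nu(A)=g-1$, and the other cells with nonzero covariate meet only $g+2<3g/2$ rows. The proof of Theorem \ref{thm:main}(i), applied to this split, shows that no equivariant estimator attains both bounds.

\section{Conclusions}\label{sec:concl}

The value $0.25$ is a property of the composite estimators and is not imposed by independent contamination. The exact limits for equivariant estimators are those in (\ref{opt}). MC-estimators attain them at every regular sample without loss of asymptotic efficiency. Their finite sample efficiency, and algorithms for large $k$, remain to be studied.

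\appendix

\section{Breakdown Point}\label{app:bp}

The attainment of (\ref{opt}) rests on two lemmas.

\begin{lemma}\label{lem:key}
Let $\check T$ agree with $T$ outside $A$, with $\nu(A)\le m$.

(i) If $W\subset A^c$ and $\nu(W^c)<d(T)/2$, then $W$ is a majority of $\check T$.

(ii) If $W$ is a majority of $\check T$, then $d_T(W\setminus A)>d(T)/2-m$.

\noindent The same statements hold for $*$-majorities, with $d^*$ in place of $d$.
\end{lemma}

\begin{proof}
By subadditivity, deleting a set $A'$ from $W$ lowers $d_T(W)$ by at most $\nu(A')$. Also, $d_T$ and $d_{\check T}$ agree on subsets of $A^c$. In (i) this gives $d_{\check T}(W)\ge d(T)-\nu(W^c)>\nu(W^c)$, and $\nu(W^c)<n/2$ because $d(T)\le n$. In (ii) it gives
\begin{align*}
d_T(W\setminus A)&\ge d(T)-\nu(W^c)-m,\\
d_T(W\setminus A)&=d_{\check T}(W\setminus A)\ge d_{\check T}(W)-m>\nu(W^c)-m .
\end{align*}
Adding the two inequalities proves (ii). The argument for $d^*$ is identical.
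\end{proof}

\begin{lemma}\label{lem:cov}
At every sample, and for every unit vector $a$,
\[
\wh s^{\,2}\le\tr\wh\Sigma\le5p\,\wh s^{\,2},\qquad
a^\top\wh\Sigma a\ge\frac{w(a)\wh s^{\,2}}p,\qquad
\wh\eta\ge\frac{\wh s^{\,2}}{np}.
\]
Also, $\|\wh\upsilon\|$ lies between two positive multiples of $\wh s^{\,2}$ whose coefficients depend only on $p$ and the $V_l$.
\end{lemma}

\begin{proof}
Since $1+\lambda_n\le2$ and $0.4<\Phi^{-1}(3/4)^2<0.5$, step (C) gives $\wh s^{\,2}\le\max_j\wh\Sigma_{jj}\le5\wh s^{\,2}$. This proves the bounds on the trace. The next two bounds follow on multiplying (\ref{G}) by $\wh\eta$. By A1 the linear map from $\upsilon$ to the scatter matrix is injective, and the trace of a positive semidefinite matrix is its nuclear norm. Equivalence of norms gives the last assertion.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
(i) Let $b$ attain the minimum in $d(T)$. Split the cells with $x_{ij}^\top b\ne0$, column by column, into sets $A$ and $A'$ with $\nu(A),\nu(A')\le\lceil d(T)/2\rceil$. Obtain $T^t$ by adding $tx_{ij}^\top b$ to the responses in $A$, and $\bar T^t$ by subtracting it from those in $A'$. Equivariance gives $\wh\beta(T^t)-\wh\beta(\bar T^t)=tb$. Letting $t\to\infty$ proves the first bound.

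Now let $b$ attain the minimum in $d^*(T)$, and split the cells with $r_{ij}(b)\ne0$ in the same way. Changing only responses, obtain $T^t$ by multiplying the residuals $r_{ij}(b)$ in $A$ by $t$, and $\bar T^t$ by dividing those in $A'$ by $t$. Every residual of $T^t$ at $b$ is $t$ times that of $\bar T^t$. Hence $\wh\upsilon(T^t)=t^2\wh\upsilon(\bar T^t)$, and the second bound follows.

(ii) Put $Y=\max_{i,j}|y_{ij}|$, computed from $T$. Let $\check T\in\cT_m(T)$, with contaminated set $A$.

Suppose $m<d(T)/2$. By Lemma \ref{lem:key}(i), $A^c$ is a majority of $\check T$. Thus $d(\check T)\ge1$ and, at $\check T$, $\inf Q\le2q(0)\le2Y$. Each $\beta$ in (\ref{level}) therefore has absolute residuals at most $4Y$ on some majority $W$ of $\check T$. It follows that
\[
\max_{(i,j)\in W\setminus A}|x_{ij}^\top\beta|\le5Y .
\]
By Lemma \ref{lem:key}(ii), $d_T(W\setminus A)>0$, so the left side is a norm of $\beta$. It belongs to a finite family of norms determined by $T$. Hence (\ref{level}), and with it $\mathcal B$, lies in a ball that depends only on $T$.

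Suppose $m<d^*(T)/2$. Then $A^c$ is a $*$-majority of $\check T$, so $\wh s\le Y$. By Lemma \ref{lem:key}(ii),
\[
\wh s\ \ge\ \min_{W':\,d_T^*(W')>0}\ \min_\beta\ \max_{(i,j)\in W'}|y_{ij}-x_{ij}^\top\beta|,
\]
where the right side is computed from $T$. It is a minimum of finitely many distances from a vector to a subspace that does not contain it, so it is positive. The remaining assertions follow from Lemma \ref{lem:cov} and $w(a)\ge1/n$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tau}]
Let $m=\lfloor n/4\rfloor+1$. The hypothesis implies $n>4$, so $n/2<2m\le n$. Suppose that $\|\wh\beta\|\le K$ on $\cT_m(T)$. Take disjoint sets $I_1,I_2$ of $m$ rows each. For $j=1,2$ and $i\in I_j$, replace cell $(i,j)$ by $x_{ij}=Le_1$ and $y_{ij}=L(K+1)$, where $L\to\infty$. At $\beta=(K+1)e_1$ these cells have zero residual. The objective at this $\beta$ and $\gamma=0$ does not depend on $L$, so the minimum of the objective stays bounded.

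At the minimizer, the replaced cells have residuals at least $L$ and all other residuals are bounded. Let $\ell\ge1$ be the larger eigenvalue of the inverse of the rescaled submatrix for the pair $(1,2)$, with unit eigenvector $v$. The other eigenvalue is $1/\ell$, so
\[
m_i^{12}\ge\max\big\{\|r_i^{12}\|^2/\ell,\ \ell\,(v^\top r_i^{12})^2\big\}.
\]
Pass to a subsequence on which $\wh\beta\to\beta_\infty$, $v\to v_\infty$ and $\ell\to\ell_\infty\in[1,\infty]$.

If $\ell_\infty<\infty$, then $m_i^{12}\to\infty$ on the $2m>n/2$ rows of $I_1\cup I_2$. If $\ell_\infty=\infty$, choose $j$ such that the $j$-th entry of $v_\infty$ is nonzero. Then $m_i^{12}\to\infty$ on $I_j$ and on all unchanged rows with $v_\infty^\top r_i^{12}(\beta_\infty)\ne0$. These are at least $m+(n-2m-h^*)>n/2$ rows. In both cases $s_{12}\to\infty$.

Let $t_0>0$ solve $\rho_1(t_0)=1/2$. When $s_{12}>0$, the values $\rho_1(m_i^{12}/s_{12})$ average to $1/2$, so $m_i^{12}/s_{12}\ge t_0$ for some $i$. Hence $\tau_{12}\ge s_{12}\rho_2(t_0)/n\to\infty$. For either estimator this contradicts the boundedness of the minimum.
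\end{proof}

\section{Asymptotic properties}\label{app:as}

Assume A1--A3. Below, $c$ and $C$ are positive constants that may change from line to line and do not depend on $n$, the sample or the pilot. Put
\[
r(\beta)=y-x\beta,\quad\sigma(a)=(a^\top\Sigma_0a)^{1/2},\quad\sigma_j=\sigma(e_j),\quad\bar\sigma=\max_j\sigma_j .
\]
By A2, the variables $a^\top u/\sigma(a)$, $a\ne0$, have a common density. It is bounded, symmetric and nonincreasing on $[0,\infty)$. Let $G$ be the distribution function of their absolute value. Then $G(0)=0$, and $G$ is Lipschitz and concave on $[0,\infty)$. By concavity, its difference quotients are bounded away from zero near any point where $G<1$. Let $c_0=G^{-1}(1/2)$ and
\[
\pi(\beta)=E\,G\big(\|\Sigma_0^{-1/2}x(\beta-\beta_0)\|/2\big).
\]
Then $\pi(\beta)\to0$ as $\beta\to\beta_0$, and $\pi(\beta)\le C\|\beta-\beta_0\|$ under A4.

\begin{lemma}\label{lem:ell}
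For all $\beta$, $a\ne0$, $s\ge0$, $t>0$ and $j$:

(i) $P(|a^\top r(\beta)|\le s\mid x)\le G(s/\sigma(a))$, with equality at $\beta_0$.

(ii) The laws of $(r(\beta),x)$ and $(u,x)$ are at total variation distance $\pi(\beta)$.

(iii) $t\,P(|a^\top u|>t|u_j|)\le\sigma(a)/\sigma_j$.
\end{lemma}

\begin{proof}
Among intervals of a given length, the centered one has the largest mass under a symmetric unimodal density. This gives (i).

For (ii), condition on $x$ and multiply by $\Sigma_0^{-1/2}$. The spherical density dominates its translate by $v$ on the half-space of points closer to $0$ than to $v$, and is dominated on the complement. The masses of this half-space under the two laws differ by $G(\|v\|/2)$.

For (iii), project $\Sigma_0^{-1/2}u$ on a plane containing $\Sigma_0^{1/2}a$ and $\Sigma_0^{1/2}e_j$. Let $R$ be the length of the projection and $\varphi$ its angle with $\Sigma_0^{1/2}e_j$, which is uniform. Then $|a^\top u|\le\sigma(a)R$ and $|u_j|=\sigma_jR|\cos\varphi|$. The claim follows from $P(|\cos\varphi|<z)\le z$ for $z\ge0$.
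\end{proof}

Let $\mathcal F$ be the class of events in the space of $(y,x)$ of the forms
\begin{gather*}
\{|a^\top r(\beta)|\le s\},\qquad\{|r_j(\beta)|\le s,\ x_j^\top b\ne0\},\\
\{r_j(\beta)\,x_j^\top b>0\},\qquad\{|a^\top r(\beta)|>t|r_j(\beta)|\},
\end{gather*}
where $a,b,\beta,j$, $s\in[0,\infty]$ and $t>0$ vary. For a sample $T$ with empirical measure $P_T$, put $\xi(T)=\sup_{F\in\mathcal F}|P_T(F)-P(F)|$, and let $\xi_n=\xi(T_n)$. Each event is a Boolean combination of at most four half-spaces, so $\mathcal F$ has finite VC dimension. The inequality of Vapnik and Chervonenkis (1971) gives $P(\xi_n>t)\le Cn^C\exp(-cnt^2)$. By the Borel--Cantelli lemma,
\begin{equation}\label{vc}
\xi_n=O\big(\sqrt{\log n/n}\big)=o(\lambda_n)\quad\text{almost surely.}
\end{equation}
Taking $s=\infty$ and $s=0$ shows that $|d(T_n)/n-\Delta|\le\xi_n$ and $d^*(T_n)/n\ge1-\xi_n$.

\medskip

\begin{proof}[Proof of Theorem \ref{thm:unif}]
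All statements hold almost surely for large $n$, simultaneously for all $\check T\in\cT_{\lfloor\eps n\rfloor}(T_n)$. We use (\ref{vc}) and the strong law for finitely many further events. Let $A$ be the contaminated set.

\emph{Scale.} Let $\delta=(1/2-\eps)/2$ and choose $Y$ with $P(\|y\|>Y)<\delta$. The set $W_0$ of cells outside $A$ with $|y_{ij}|\le Y$ satisfies $\nu(W_0^c)\le(\eps+\delta)n<d^*(T_n)/2$. By Lemma \ref{lem:key}(i), $\wh s\le Y$.

Suppose that, for some $\beta$, at least half of the absolute residuals in column $j$ of $\check T$ are at most $s$. Lemma \ref{lem:ell}(i) then gives $G(s/\sigma_j)\ge1/2-\eps-\xi_n$, so $s\ge c$. Consequently
\begin{equation}\label{low}
\wh s\ge c,\qquad\min_j\wh\sigma(e_j)\ge c .
\end{equation}
Lemma \ref{lem:cov} proves (i) and bounds the eigenvalues of $\wh\Sigma$ from above.

\emph{Fixed effects.} Let $\eps<\Delta/2$. Now take $\delta=(\Delta/2-\eps)/3$, and define $Y$ and $W_0$ as before with this $\delta$. We have $d(T_n)/2-\eps n>2\delta n$, so $W_0$ is a majority of $\check T$. Every $\beta$ in (\ref{level}) therefore has absolute residuals at most $4Y$ on a majority $W$. By Lemma \ref{lem:key}(ii), $d_{T_n}(W\setminus A)>2\delta n$.

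For each unit vector $b$, choose $c_b>0$ so that the event
\[
F_b=\{0<|x_j^\top b|\le c_b(1+\|x_j\|)\text{ for some }j\}
\]
has probability less than $\delta$. This is possible because these events decrease to the empty set as $c_b\downarrow0$. Cover the unit sphere by finitely many of the open balls with center $b$ and radius $c_b$. Each of the corresponding events $F_b$ holds in fewer than $\delta n$ rows of $T_n$, and so does $\{\|y\|>Y\}$.

Given $\beta\ne0$ in (\ref{level}), take a center $b$ whose ball contains $\beta/\|\beta\|$. Some column has more than $2\delta n$ cells in $W\setminus A$ with $x_{ij}^\top b\ne0$. One of them lies in a row of $T_n$ where $F_b$ fails and $\|y_i\|\le Y$. For that cell,
\[
c_b\|\beta\|\le|x_{ij}^\top\beta|\le5Y .
\]
Hence $\mathcal B$ lies in a fixed ball, and $\|\wh\beta\|\le K_1$ for a constant $K_1$.

\emph{Lower bounds for $\wh\Sigma$.} Keep $\eps<\Delta/2$ and fix $\alpha>0$. We claim that $a^\top\wh\Sigma a\ge c$ for every unit vector $a$ whose support is uncontaminated in at least $\alpha n$ rows.

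Choose $L$ with $P(\|y\|+K_1\|x\|>L)<\min(\alpha/4,\ 1/2-\eps)$. Then $\max_j\wh\sigma(e_j)\le L$. Choose $s\in(0,L]$ such that $G(s/\sigma(a))<\alpha/4$ for all unit $a$. By Lemma \ref{lem:ell}(i), at least $(\alpha/2-\xi_n)n$ of the rows in the claim satisfy $|a^\top r_i(\wh\beta)|>s$ and $|r_{ij}(\wh\beta)|\le L$ for all $j$ in the support of $a$. Taking $t=s/L$ and using (\ref{low}), we get $\omega(a)\ge c$. Lemma \ref{lem:cov} proves the claim.

Any two columns are both uncontaminated in at least $(1-2\eps)n$ rows. This completes (ii).

For (iii), let $S$ attain the maximum in $\kappa$. The columns in $S$ contain at most $\eps n\,\#S$ contaminated cells. So at most $\eps n/\kappa$ rows contain $\kappa\,\#S=\#S-\rk(S)$ or more of them. Each other row has more than $\rk(S)$ uncontaminated cells in $S$. By the pigeonhole principle, some $S'\subset S$ with $\#S'>\rk(S)$ is uncontaminated in at least $2^{-p}(1-\eps/\kappa)n$ rows. There is a unit vector $a$ supported in $S'$ with $a^\top V_l=0$ for all $l$. The claim gives $\wh\eta=a^\top\wh\Sigma a\ge c$, and then (i) bounds $\wh\gamma$. In the variance components model every eigenvalue of $\wh\Sigma$ is at least $\wh\eta$.
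\end{proof}

The next proof develops the hyperplane construction of Raymaekers and Rousseeuw (2024, Section 3), using a coordinatewise coupling as in Liu, Park, Rekatsinas and Tzamos (2021).

\medskip

\begin{proof}[Proof of Theorem \ref{thm:kappa}]
Call $S$ independent if $\rk(S)=\#S$. The matroid polytope theorem (Edmonds, 1971) states that the convex hull of the indicator vectors of the independent sets is
\[
\Big\{v\in[0,\infty)^p:\ \sum_{j\in S}v_j\le\rk(S)\text{ for all }S\Big\}.
\]
This set contains $(1-\kappa,\dots,1-\kappa)$. Hence there is a random independent set $S$ with $P(j\notin S)=\kappa$ for each $j$.

Let $V=\sum_lZ_lZ_l^\top$. The matrices $\eta I_p+V$ belong to the model, with $\gamma_l=1/\eta$. The principal submatrix of $V$ on a nonempty independent set is positive definite. We can therefore choose $\eta_0>0$ so small that, for all $0<\eta\le\eta_0$, the marginals of $N_p(0,\eta_0I_p+V)$ and $N_p(0,\eta I_p+V)$ on every independent set are within $(\eps-\kappa)/2$ in total variation. Put $\gamma_0=(1/\eta_0,\dots,1/\eta_0)$.

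Given $\delta$, fix $0<\eta<\min(\delta,\eta_0)$. Draw $S$, couple the two marginals on $S$ maximally, and complete each vector from its own conditional law. This yields $u\sim N_p(0,\eta_0I_p+V)$ and $u'\sim N_p(0,\eta I_p+V)$ with
\[
P(u_j\ne u_j')\le\kappa+(\eps-\kappa)/2<\eps\qquad\text{for every }j .
\]
Build $T_n$ and $\check T_n$ from independent copies of $(u,u')$ and common covariates, independent of the errors. By the law of large numbers, $P(\check T_n\in\cT_{\lfloor\eps n\rfloor}(T_n))\to1$. By consistency, $\wh\eta(\check T_n)\to\eta<\delta$ in probability.
\end{proof}

Theorem \ref{thm:eff} follows from two deterministic lemmas. They apply to any sample $T$, contaminated or not, and we write $\xi=\xi(T)$.

\begin{lemma}\label{lem:crit}
There are positive constants $q_0,\delta_0,c,C$ such that every sample with $\xi\le\delta_0$ is regular and satisfies the following.

(i) For all $\beta$,
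\begin{gather*}
q(\beta)\ge q_0-C\xi,\qquad q^*(\beta)\ge c_0\bar\sigma-C\xi,\\
U(\beta)\ge c\min(1,\|\beta-\beta_0\|)-2\xi .
\end{gather*}

(ii) If $\zeta=\xi+\pi(\beta)\le\delta_0$, then
\begin{gather*}
q(\beta)\le q_0+C\zeta,\qquad q^*(\beta)\le c_0\bar\sigma+C\zeta,\qquad U(\beta)\le2\zeta,\\
\big|\med_i|a^\top r_i(\beta)|-c_0\sigma(a)\big|\le C\zeta\qquad(a\in\mathcal A).
\end{gather*}
\end{lemma}

\begin{proof}
Regularity follows from $d(T)\ge n(\Delta-\xi)$ and $d^*(T)\ge n(1-\xi)$. Define
\begin{gather*}
M(s)=1-G(s/\bar\sigma),\qquad D(s)=\inf_{b\ne0}\max_jG(s/\sigma_j)P(x_j^\top b\ne0),\\
\phi(s)=\min\{D(s),1/2\}-M(s).
\end{gather*}
The function $D$ is continuous and nondecreasing. Also $\phi(0)=-1$ and $\phi(\infty)=\min(\Delta,1/2)>0$, so $\phi$ has a root $q_0>0$. At this root $D(q_0)\ge\Delta G(q_0/\bar\sigma)>0$, whence $M(q_0)>0$. The slope property of $G$ now gives
\begin{equation}\label{slope}
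\phi(q_0+t)\ge ct,\qquad\phi(q_0-t)\le-ct\qquad\text{for small }t\ge0 .
\end{equation}
Let $W=\{(i,j):|r_{ij}(\beta)|\le s\}$. Since supersets of majorities are majorities, $q(\beta)\le s$ holds exactly when
\[
\phi_T(\beta,s)=\big[\min\{d_T(W),n/2\}-\nu(W^c)\big]/n
\]
is positive. Parts (i) and (ii) of Lemma \ref{lem:ell} give
\[
D(s)-\zeta\le d_T(W)/n\le D(s)+\xi,\qquad M(s)-\xi\le\nu(W^c)/n\le M(s)+\zeta .
\]
Hence $\phi(s)-2\zeta\le\phi_T(\beta,s)\le\phi(s)+2\xi$. With (\ref{slope}), this proves both bounds for $q$.

No $b$ fits more than $n\xi$ cells of a column exactly, so $d_T^*(W)\ge n-\nu(W^c)-n\xi$. Thus $W$ is a $*$-majority if $\nu(W^c)<n(1-\xi)/2$, and only if $\nu(W^c)<n/2$. Since $M(c_0\bar\sigma)=1/2$, the slope property proves both bounds for $q^*$. It also proves the bound for the medians, because the empirical distribution function of $|a^\top r_i(\beta)|$ is within $\zeta$ of $G(\cdot/\sigma(a))$.

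Each average in $U(\beta)$ is within $2\xi$ of its expectation under the model. That expectation vanishes at $\beta_0$, so by Lemma \ref{lem:ell}(ii) its absolute value is at most $2\pi(\beta)$. This gives $U(\beta)\le2\zeta$. For the lower bound write $\beta-\beta_0=tb$, with $\|b\|=1$ and $t>0$. By symmetry of $u_j$ and concavity of $G$,
\[
\big|E\sign(r_j(\beta)\,x_j^\top b)\big|=E\,G(t|x_j^\top b|/\sigma_j)\ge\min(1,t)\,E\,G(|x_j^\top b|/\sigma_j).
\]
The maximum over $j$ of the last expectation is continuous in $b$ and positive by A3. It is therefore bounded away from zero on the unit sphere.
\end{proof}

\begin{lemma}\label{lem:local}
There is a fixed ball $N$ centered at $\gamma_0$ such that, whenever $\xi+\lambda_n$ is small enough, $\Gamma\cap N\subset\mathcal G$ and
\begin{align*}
\|\wh\beta-\beta_0\|&\le C(\xi+\lambda_n), &
\|\bar\gamma-\gamma_0\|&\le C(\xi+\pi(\wh\beta)),\\
\|\wh\gamma-\gamma_0\|&\le\|\bar\gamma-\gamma_0\|+\lambda_n, &
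|\bar\eta-\eta_1|&\le C(\xi+\|\wh\gamma-\gamma_0\|),
\end{align*}
where $\eta_1=\eta_0c_0^2/\Phi^{-1}(3/4)^2$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:crit}, with part (ii) applied at $\beta_0$, gives
\begin{equation}\label{inf}
|\inf Q-q_0|\le C\xi,\qquad|\wh s-c_0\bar\sigma|\le C\xi .
\end{equation}
On the set (\ref{level}) we have $(q_0-C\xi)(1+U(\beta))\le(1+\lambda_n)(q_0+C\xi)$, so $U(\beta)\le C(\xi+\lambda_n)$. The lower bound for $U$ puts this set, and hence $\mathcal B$, in a ball of radius $C(\xi+\lambda_n)$ about $\beta_0$.

Thus $\zeta=\xi+\pi(\wh\beta)$ is small, and $|\wh\sigma(a)-c_0\sigma(a)|\le C\zeta$ on $\mathcal A$. The vector $\bar\upsilon$ is a fixed linear function of the $\wh\sigma(a)^2$, so it is within $C\zeta$ of $c_0^2\eta_0(1,\gamma_0)$. This gives the bound for $\bar\gamma$.

By parts (ii) and (iii) of Lemma \ref{lem:ell}, uniformly over unit vectors $a$,
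\[
\omega(a)\le\Big(\frac{\min_j\sigma_j}{\bar\sigma}+C\zeta\Big)\Big(\frac{\sigma(a)}{\min_j\sigma_j}+\zeta\Big)\le\frac{\sigma(a)}{\bar\sigma}+C\zeta .
\]
Since $\sigma(a)$ is bounded away from zero, for small $\zeta$ and large $n$ we obtain
\[
w(a)\le\frac23\,\frac{\sigma(a)^2}{\bar\sigma^2}\le\frac23\,\frac{p\,a^\top\Sigma(\gamma_0)a}{\tr\Sigma(\gamma_0)} .
\]
Hence (\ref{G}) holds on a fixed ball $N$ about $\gamma_0$. In particular $\gamma_0\in\mathcal G$, so projecting on $\mathcal G$ does not increase the distance to $\gamma_0$. This gives the bound for $\wh\gamma$. The bound for $\bar\eta$ follows from (\ref{inf}) and $\bar\sigma^2=\eta_0\max_j\Sigma(\gamma_0)_{jj}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:eff}]
We have $|\wh\eta-\bar\eta|\le\lambda_n\bar\eta$, and $\eta_1=\eta_0$ under normality. Parts (i) and (ii) follow from Lemma \ref{lem:local}, (\ref{vc}), the properties of $\pi$, and the inequality $\xi(\check T)\le\xi_n+pm/n$ for $\check T\in\cT_m(T_n)$.

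For (iii), Lemma \ref{lem:crit}(ii) gives $Q(\wt\beta)\le q_0+o_P(\lambda_n)$, while (\ref{inf}) gives $(1+\lambda_n)\inf Q=q_0+q_0\lambda_n+o_P(\lambda_n)$. So, with probability tending to one, $\wt\beta$ lies in (\ref{level}) and $\wh\beta=\wt\beta$.

Lemma \ref{lem:local} then gives $\bar\gamma-\gamma_0=o_P(\lambda_n)$, and hence $\wt\gamma-\bar\gamma=o_P(\lambda_n)$. Also $P(\wt\gamma\in\Gamma\cap N)\to1$. Thus, with probability tending to one, neither projection in step (B) moves $\wt\gamma$.

Under normality it follows that $\bar\eta-\eta_0=o_P(\lambda_n)$. Hence $\wt\eta/\bar\eta=1+o_P(\lambda_n)$, and $P(\wh\eta=\wt\eta)\to1$.
\end{proof}

\section*{References}
\small
\begin{description}
\item[] Agostinelli, C. and Yohai, V.J. (2016). Composite robust estimators for linear mixed models. \emph{J. Amer. Statist. Assoc.} 111, 1764--1774. Theorem numbers and examples refer to arXiv:1407.2176.
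\item[] Alqallaf, F., Van Aelst, S., Yohai, V.J. and Zamar, R.H. (2009). Propagation of outliers in multivariate data. \emph{Ann. Statist.} 37, 311--331.
\item[] Centofanti, F., Hubert, M. and Rousseeuw, P.J. (2026). Cellwise and casewise robust multivariate regression with inference. arXiv:2605.08002.
\item[] Copt, S. and Victoria-Feser, M.-P. (2006). High-breakdown inference for mixed linear models. \emph{J. Amer. Statist. Assoc.} 101, 292--300.
\item[] Davies, P.L. and Gather, U. (2005). Breakdown and groups. \emph{Ann. Statist.} 33, 977--1035.
\item[] Donoho, D.L. and Huber, P.J. (1983). The notion of breakdown point. In \emph{A Festschrift for Erich L. Lehmann}, 157--184. Wadsworth.
\item[] Edmonds, J. (1971). Matroids and the greedy algorithm. \emph{Math. Programming} 1, 127--136.
\item[] Gnanadesikan, R. and Kettenring, J.R. (1972). Robust estimates, residuals, and outlier detection with multiresponse data. \emph{Biometrics} 28, 81--124.
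\item[] He, X. and Wang, G. (1996). Cross-checking using the minimum volume ellipsoid estimator. \emph{Statist. Sinica} 6, 367--374.
\item[] Hubert, M., Raymaekers, J. and Rousseeuw, P.J. (2026). Cellwise outliers. arXiv:2604.14182.
\item[] Liu, Z., Park, J., Rekatsinas, T. and Tzamos, C. (2021). On robust mean estimation under coordinate-level corruption. \emph{Proc. ICML}. arXiv:2002.04137.
\item[] Lopuha\"a, H.P. (2025). Multivariate MM-estimators with auxiliary scale for linear models with structured covariance matrices. arXiv:2511.05134.
\item[] Lopuha\"a, H.P., Gares, V. and Ruiz-Gazen, A. (2023). S-estimation in linear models with structured covariance matrices. \emph{Ann. Statist.} 51. arXiv:2208.01939.
\item[] Maronna, R.A. and Yohai, V.J. (2015). High finite-sample efficiency and robustness based on distance-constrained maximum likelihood. \emph{Comput. Statist. Data Anal.} 83, 262--274.
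\item[] Mili, L. and Coakley, C.W. (1996). Robust estimation in structured linear regression. \emph{Ann. Statist.} 24, 2593--2607.
\item[] Mizera, I. and M\"uller, C.H. (1999). Breakdown points and variation exponents of robust M-estimators in linear models. \emph{Ann. Statist.} 27, 1164--1177.
\item[] M\"uller, C.H. (1995). Breakdown points for designed experiments. \emph{J. Statist. Plann. Inference} 45, 413--427.
\item[] Raymaekers, J. and Rousseeuw, P.J. (2024). The cellwise minimum covariance determinant estimator. \emph{J. Amer. Statist. Assoc.} 119. arXiv:2207.13493.
\item[] Raymaekers, J. and Rousseeuw, P.J. (2026). Least trimmed squares regression with missing values and cellwise outliers. arXiv:2603.04632.
\item[] Rousseeuw, P.J. (1984). Least median of squares regression. \emph{J. Amer. Statist. Assoc.} 79, 871--880.
\item[] Rousseeuw, P.J. and Hubert, M. (1999). Regression depth. \emph{J. Amer. Statist. Assoc.} 94, 388--402.
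\item[] Vapnik, V.N. and Chervonenkis, A.Ya. (1971). On the uniform convergence of relative frequencies of events to their probabilities. \emph{Theory Probab. Appl.} 16, 264--280.
\end{description}

\end{document}
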